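\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\var}{\operatorname{var}}
\newcommand{\D}{\mathcal D}

\begin{document}

\title{Acceleration of ADAM for Squared Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much momentum can accelerate the local convergence of Adam on the functions $\|Aw\|^2$, for a prescribed norm and condition number $\kappa$. For Euclidean norms, the number of steps per digit of accuracy is known to be of order $\kappa^{1/2}$. We prove that for every other differentiable or polyhedral norm no choice of the parameters does better than $\kappa^{3/4}$, and that this order is attained for norms of class $C^3$. We also find the exact exponent for every $\ell^p$ norm.
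\end{abstract}

\maketitle

\section{Introduction}

The behavior of Adam \cite{KB} near a nondegenerate minimum of a $C^2$ function is well understood. Local exponential convergence was proved in \cite{BW}. In \cite{DJR} it was shown that, with the right momentum, Adam has the rate of Polyak's heavy ball method \cite{P}. It then needs about $\sqrt\kappa$ steps per digit, where $\kappa$ is the condition number. Ferrera and G\'omez Gil \cite{FG} proved local exponential convergence without differentiability. Their examples are built from arbitrary norms, and $\|\cdot\|_\infty^2$ is the motivating one. Their theorem requires $\beta_1\le 1/5$, and its estimate corresponds to $\kappa^2$ steps per digit.

This suggests a question. \emph{For which norms does momentum accelerate Adam on $\|Aw\|^2$ as it does on least squares?} We show that, among differentiable and polyhedral norms, only the Euclidean ones have this property, and that there is a gap. Any other such norm, however smooth and however close to a Euclidean one, needs at least of order $\kappa^{3/4}$ steps per digit. For non-Euclidean norms of class $C^3$ this is the exact order. For $\ell^p$ the exact order is $\kappa^{e(p)}$, where
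\begin{equation}\label{exponent}
e(p)=\begin{cases}
\frac12+\frac1{2p} & \text{if } 1\le p<2,\\
\frac12 & \text{if } p=2,\\
\frac34 & \text{if } 2<p<\infty,\\
1 & \text{if } p=\infty.
\end{cases}
\end{equation}
In particular, no tuning accelerates Adam for the maximum norm. The precise statement is Theorem \ref{main}.

The closest earlier work concerns the heavy ball method. After the cycle found in \cite{LRP}, it was proved in \cite{GTD} that the method does not accelerate on the class of all smooth strongly convex functions. See \cite{FHDA} for dimension one and \cite{PT} for a finer description. In those works the bad function is designed to fit the parameters. Here the norm is given in advance, and only the linear map is at our disposal. In the positive direction, \cite{V} obtains acceleration by means of Verlet energies, with a tuning that depends on bounds for the variation of the Hessian and for the initial error. We also use the energy of the Verlet scheme, see \cite{HLW}. However, the Hessian of a squared norm is homogeneous of degree zero, so it is never continuous at the minimum unless it is constant.

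We now fix the notation. Let $\|\cdot\|$ be a norm on $\mathbb R^N$, $N\ge2$, let $f=\frac12\|\cdot\|^2$, and let $|\cdot|$ be the standard Euclidean norm. For $\kappa\ge1$, let $\mathcal F_\kappa$ be the family of functions $C(w)=f(Aw)$, where $A:\mathbb R^{N'}\to\mathbb R^N$ is linear, $1\le N'\le N$, and
\[
\kappa^{-1}|w|^2\le\|Aw\|^2\le|w|^2 .
\]
Up to a translation, these are the costs $\frac12\|Aw-b\|^2$ of consistent linear systems. Every $J\in\partial f(u)$ has dual norm $\|u\|$ and satisfies $\langle J,u\rangle=\|u\|^2$. Hence, for $\zeta\in\partial C(w)$,
\begin{equation}\label{basic}
\langle\zeta,w\rangle=2C(w),\qquad |\zeta|^2\le2C(w)\le|w|^2\le2\kappa C(w).
\end{equation}
In particular, the hypotheses of the local theorem of \cite{FG} hold.

\begin{definition}[Adam]
Let $\alpha,\varepsilon>0$ and $\beta_1,\beta_2\in[0,1)$. With $\zeta_n\in\partial C(w_n)$, $v_n\ge0$, and operations taken coordinate by coordinate,
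\begin{gather*}
m_{n+1}=\beta_1m_n+(1-\beta_1)\zeta_n,\qquad v_{n+1}=\beta_2v_n+(1-\beta_2)\zeta_n^2,\\
w_{n+1}=w_n-\alpha\frac{\sqrt{1-\beta_2^{n+1}}}{1-\beta_1^{n+1}}\,\frac{m_{n+1}}{\sqrt{v_{n+1}+\varepsilon}} .
\end{gather*}
\end{definition}

In \cite{FG}, $\zeta_n$ is the subgradient of least length. Our results hold for this rule and for any other.

\begin{definition}
Put $z_n=(m_n,w_n)$. Adam \emph{has rate} $L\in(0,1)$ on $C$ if there are $M,r>0$ such that, whenever it is started at a step $k$ with $|z_k|+|v_k|\le r$,
\[
|z_n|\le ML^{n-k}|z_k|\qquad\text{for all } n\ge k .
\]
We denote by $T(\kappa)$ the infimum of $1/(1-L)$ over those $L$ for which one choice of $\alpha,\varepsilon,\beta_1,\beta_2$ has rate $L$ on every $C\in\mathcal F_\kappa$.
\end{definition}

Thus $T(\kappa)$ is, up to a constant, the number of steps per digit under the best tuning. The letters $c,K$ denote positive constants that may change from line to line. They may depend on the norm, but not on $\kappa$. We write $\asymp$ for two-sided bounds with such constants.

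\section{Accelerated Convergence}

In this section we bound $T(\kappa)$ from above. Put $\beta=\beta_1$ and $\gamma=\alpha(1-\beta_1)/\sqrt\varepsilon$. Near the minimum, Adam is a perturbation of the heavy ball method
\begin{equation}\label{HB}
w_{n+1}-w_n=\beta(w_n-w_{n-1})-\gamma\zeta_n,\qquad\zeta_n\in\partial C(w_n).
\end{equation}
Its state is $z_n=(m_n,w_n)$, with $m_n=\sqrt\varepsilon\,(w_{n-1}-w_n)/\alpha$.

\begin{lemma}\label{transfer}
Let $C\in\mathcal F_\kappa$.
\begin{enumerate}
\item If all solutions of \eqref{HB} satisfy $|z_n|\le ML_0^n|z_0|$, then Adam has rate $L$ on $C$ for every $L\in(L_0,1)$.
\item If Adam has rate $L$ on $C$, then $|z_n|\le ML^n|z_0|$ for every solution of \eqref{HB} along which $C$ is differentiable.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{basic}, Adam satisfies $|z_{n+1}|\le M'|z_n|$ and $|v_{n+1}|\le\max(|v_n|,|w_n|^2)$, where $M'$ depends on the parameters. Consider runs started at steps $k_j\to\infty$ from states that tend to zero, with $z_{k_j}\ne0$. The map $\partial C$ is homogeneous and has closed graph. So, along a subsequence, $(z_{k_j+n}/|z_{k_j}|)_n$ converges pointwise to a solution of \eqref{HB}.

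For (2), take $z_{k_j}=z_0/j$ and $v_{k_j}=0$. By differentiability, the limit is the given solution divided by $|z_0|$.

For (1), choose $\ell$ with $ML_0^\ell<L^\ell$. The first paragraph gives $k_0,r_0$ such that $|z_{k+\ell}|\le L^\ell|z_k|$ whenever $k\ge k_0$ and $|z_k|+|v_k|\le r_0$. The two initial inequalities control the first $k_0$ steps, the intermediate steps and $v_n$. Hence this estimate can be iterated if $r$ is small.
\end{proof}

Given points $u_n$ and subgradients $J_n\in\partial f(u_n)$, we write
\[
\Delta_n=u_{n+1}-u_n,\qquad\tau_n=f(u_{n+1})-f(u_n)-\tfrac12\langle J_n+J_{n+1},\Delta_n\rangle .
\]
So $\tau_n$ is the error of the trapezoidal rule for the derivative of $f$ along a segment. It is linear in $f$ and vanishes for quadratic functions. For a solution of \eqref{HB} we take $u_n=Aw_n$ and $\zeta_n=A^TJ_n$.

\begin{lemma}\label{energy}
For a solution of \eqref{HB}, let $d_n=w_{n+1}-w_n$ and
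\[
E_n=\frac{1+\beta}{4\gamma}|d_n|^2+C(w_n)+\frac12\langle\zeta_n,d_n\rangle .
\]
Then $E_{n+1}-E_n=\tau_n-\frac{1-\beta}{4\gamma}|d_{n+1}+d_n|^2$.
\end{lemma}

\begin{proof}
Write \eqref{HB} as $\frac{1+\beta}2(d_{n+1}-d_n)+\frac{1-\beta}2(d_{n+1}+d_n)=-\gamma\zeta_{n+1}$, and take the scalar product with $(d_{n+1}+d_n)/(2\gamma)$.
\end{proof}

We must therefore control sums of the $\tau_n$. For a finite sequence $u_0,\dots,u_\ell$ put
\[
\var(u)=\|\Delta_0\|+\sum_{n=1}^{\ell-1}\|\Delta_n-\Delta_{n-1}\|.
\]
Observe that $\|\Delta_n\|\le\var(u)$ for every $n$.

\begin{definition}
The norm \emph{has order} $s\in[1,2]$ if $\sum_{n<\ell}|\tau_n|\le Ka^s$ whenever $\max_n\|u_n\|\le1$ and $\var(u)\le a\le1$, with $K$ independent of $\ell$.
\end{definition}

Our tool is a convexity estimate in the spirit of Morawetz \cite{M}.

\begin{lemma}\label{convex}
Let $\Phi$ be convex, and let $\xi_n\in\partial\Phi(u_n)$ have dual norm at most $M$. Then
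\[
\sum_{n<\ell}\int_0^1\frac{d^2}{dt^2}\Phi(u_n+t\Delta_n)\,dt\le\sum_{n<\ell}\langle\xi_{n+1}-\xi_n,\Delta_n\rangle\le2M\var(u).
\]
\end{lemma}

\begin{proof}
Each term of the middle sum bounds the increase of the derivative of $\Phi$ along its segment. Summation by parts gives the second inequality.
\end{proof}

\begin{proposition}\label{orders}
Every norm has order $1$. A norm of class $C^3$ away from the origin has order $2$. For $1<p<\infty$, the $\ell^p$ norm has order $\min(p,2)$.
\end{proposition}

\begin{proof}
By convexity $|\tau_n|\le\frac12\langle J_{n+1}-J_n,\Delta_n\rangle$, so Lemma \ref{convex} gives the first claim.

If a segment meets the origin, then $f$ is quadratic on it and $\tau_n=0$. Otherwise, in the remaining cases, write $\Delta=\Delta_n$, $u=u(t)=u_n+t\Delta$ and $F(t)=f(u(t))$. Then
\[
\tau_n=\int_0^1(\tfrac12-t)F''(t)\,dt .
\]
When $F''$ is absolutely continuous, this gives $|\tau_n|\le\int_0^1|F'''|$. As $D^2f$ is homogeneous of degree zero, $D^3f(u)[u,\cdot,\cdot]=0$. Hence $F'''=D^3f(u)[e,e,e]$ for any vector $e\in\Delta+\mathbb Ru$.

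For a $C^3$ norm, take $e$ orthogonal to $u$. Then
\[
|F'''|\le K\frac{|e|^3}{|u|}\le Ka\frac{d^2}{dt^2}|u(t)|,
\]
and Lemma \ref{convex} gives order $2$.

For $\ell^p$ with $p>2$, discard the coordinates that vanish on the whole segment. The function $F''$ is absolutely continuous. Let $\Phi=\|\cdot\|_{p-1}$ and choose $e$ with $D\Phi(u)e=0$, so that $|e|\le Ka$. The chain rule and H\"older's inequality with weights $|u^i|^p$ give, for almost every $t$,
\[
|F'''|\le K\|u\|^{2-p}\sum_i|u^i|^{p-3}|e^i|^3,\qquad
\frac{d^2}{dt^2}\Phi(u)=(p-2)\Phi(u)^{2-p}\sum_i|u^i|^{p-3}|e^i|^2 .
\]
Again Lemma \ref{convex} gives order $2$.

Finally let $1<p<2$. With $H_i=(\|u\|/|u^i|)^{2-p}$,
\[
F''=(2-p)\Bigl(\frac d{dt}\|u\|\Bigr)^2+(p-1)\sum_iH_i\,(\Delta^i)^2 .
\]
Split $\tau_n=\tau_n^0+\sum_i\tau_n^i$ accordingly. The function $\frac d{dt}\|u\|$ is monotone and bounded by $a$. So $|\tau_n^0|$ is at most $a$ times its increase on the segment. Next,
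\begin{equation}\label{lp1}
|\tau_n^i|\le\int_0^1\|u\|^{2-p}g_a(u^i)(\Delta^i)^2\,dt,\qquad g_a(x)=|x|^{p-2}\min\Bigl(1,\frac a{|x|}\Bigr).
\end{equation}
Indeed, if $|u^i|\ge a$ on the segment, integrate by parts and use $|H_i'|\le2aH_i/|u^i|$. If not, then $|u^i|\le2a$ on the segment and the bound is immediate.

We have $\int_{\mathbb R}g_a=Ka^{p-1}$. Apply Lemma \ref{convex} to the norm, and to the scalar sequence $(u_n^i)$ with $\Phi''=g_a$. For any sequence with $\var(u)\le a$, and summing over the segments that miss the origin, we obtain
\begin{equation}\label{lp2}
\sum_n|\tau_n^0|\le2a^2,\qquad\sum_n|\tau_n^i|\le K\max_n\|u_n\|^{2-p}\,a^{p-1}\var(u^i).
\end{equation}
This gives order $p$.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{upper}
If the norm has order $s$, then $T(\kappa)\le K\kappa^{(s+1)/(2s)}$.
\end{theorem}

\begin{proof}
Let $\Lambda$ be a large number, to be fixed later. Until then, constants do not depend on $\Lambda$. Choose
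\[
h=(4\Lambda\sqrt\kappa)^{-1/s},\qquad\gamma=h^2,\qquad\nu=1-\beta=\Lambda h^{s+1}.
\]
Then $h$ is small and $\nu\sqrt\kappa=h/4$. Let $C\in\mathcal F_\kappa$ and take a solution of \eqref{HB}. Put $\dot w_n=d_n/h$ and $H_n=\frac12|\dot w_n|^2+C(w_n)$. We have
\[
w_{n+1}=w_n+h\dot w_n,\qquad\dot w_{n+1}=(1-\nu)\dot w_n-h\zeta_{n+1}.
\]
By \eqref{basic}, and since $\sqrt{2C}$ is $1$-Lipschitz, both $H_{n+1}$ and $E_n$ equal $(1+O(h))H_n$. Lemma \ref{energy} gives
\[
E_{n+1}-E_n=\tau_n-\nu|\dot w_n|^2+O(\nu hH_n).
\]
For $G_n=\langle w_n,\dot w_n\rangle+\frac\nu{2h}|w_n|^2$, a direct computation gives
\[
G_{n+1}-G_n=h(1-\tfrac\nu2)|\dot w_n|^2-2hC(w_{n+1}).
\]
Let $V_n=E_n+\frac\nu{2h}G_n$. Since $\frac\nu{2h}|w|\le\frac18\sqrt{2C(w)}$, for small $h$ we get
\[
\tfrac12H_n\le V_n\le2H_n,\qquad V_{n+1}-V_n\le\tau_n-\tfrac\nu2H_n .
\]

Let $\ell=\lceil1/h\rceil$. For $n\le\ell$ we have $H_n\asymp H_0$ and $|d_{n+1}-d_n|\le Kh^2\sqrt{H_0}$. So $u_0,\dots,u_\ell$ satisfy $\|u_n\|\le K\sqrt{H_0}$ and $\var(u)\le Kh\sqrt{H_0}$. By homogeneity,
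\[
\sum_{n<\ell}|\tau_n|\le Kh^sH_0,\qquad\text{whereas}\qquad\sum_{n<\ell}\tfrac\nu2H_n\ge c\nu\ell H_0\ge c\Lambda h^sH_0 .
\]
Fix $\Lambda$ large. Then $V_\ell\le(1-c\nu\ell)V_0$, and the same holds on every later block of $\ell$ steps. Thus Lemma \ref{transfer}(1) applies with $L_0=1-c\nu$, and $\nu\asymp\kappa^{-(s+1)/(2s)}$.
\end{proof}

\section{Escape from the Minimum}

In this section we construct growing solutions of \eqref{HB} for a given norm in the plane. They are thin polygons of length about $q$, which pass close to the minimum every $q$ steps. At each passage the step is too long to resolve the shape of the norm, and this produces energy.

Write $u=(x,y)$. By moving a point of the unit sphere that is farthest from the origin to $(1,0)$, we may assume that $|u|\le\|u\|$ and $\|(1,0)\|=1$. This already holds for $\ell^p$ with $p\le2$. For $J=(J^x,J^y)\in\partial f(u)$ we have
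\begin{equation}\label{J}
|J|\le K|u|,\qquad|J^x-x|\le K|y|,\qquad yJ^y\ge\tfrac12y^2 .
\end{equation}
For $|y|\ge|x|$ the second inequality follows from the first. For $|y|\le|x|$ it follows from $x(J^x-x)=\|u\|^2-x^2-yJ^y$ and $|x|\le\|u\|\le|x|+K|y|$. The third follows from $yJ^y\ge f(x,y)-f(x,0)$.

For a scalar or vector sequence, put $\D u_n=\beta(u_n-u_{n-1})-(u_{n+1}-u_n)$. We study the equation
\begin{equation}\label{plane}
\D u_n=PJ_n,\qquad J_n\in\partial f(u_n).
\end{equation}
If $P$ is symmetric and positive definite and $A=(P/\gamma)^{1/2}$, then $w_n=A^{-1}u_n$ solves \eqref{HB} for $C=f\circ A$.

\begin{lemma}\label{turn}
Let $0<\beta\le1$, $\lambda>0$ and $\det P>0$. Let $u_n,J_n$, $n\in\mathbb Z$, be any vectors with
\[
\D u_n=PJ_n,\qquad u_{n+q}=-\lambda u_n,\qquad J_{n+q}=-\lambda J_n .
\]
Assume that the numbers $\det(J_i,J_j)$, $1\le i<j\le q$, are nonpositive and not all zero. Then $\det(u_n,u_{n+1})<0$ for all $n$, and
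\begin{equation}\label{velocity}
(\lambda+\beta^q)\Delta_n=P\sum_{j=1}^q\beta^{q-j}J_{n+j}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\Delta_{n+k}=\beta^k\Delta_n-P\sum_{j=1}^k\beta^{k-j}J_{n+j}$. Taking $k=q$ gives \eqref{velocity}. Summing over $0\le k<q$ gives, with $t_j=\sum_{0\le i<j}\beta^i$,
\[
(1+\lambda)u_n+t_q\Delta_n=P\sum_{j=1}^qt_{q-j}J_{n+j}.
\]
Hence $\det(u_n,\Delta_n)$ is a positive multiple of
\[
\sum_{1\le i<j\le q}\bigl(t_{q-i}\beta^{q-j}-t_{q-j}\beta^{q-i}\bigr)\det(J_{n+i},J_{n+j}).
\]
The coefficients are positive. The hypothesis on the determinants passes to every block of $q$ consecutive indices, because $\det(J_j,J_{i+q})=\lambda\det(J_i,J_j)$.
\end{proof}

The next proposition prescribes how the orbit passes by the origin, and finds a matrix $P$ that brings it back. For $1\le n\le q$ we write $n^*=\min(n,q+1-n)$. In the rest of this section, constants may also depend on $\phi$ and $\eta_0$.

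\begin{proposition}\label{orbit}
Fix $\phi\in(0,1)$ and $\eta_0>0$. Let $q$ be even, $\eta\ge\eta_0$ and $1-q^{-2}\le\beta\le1$, and assume that $\rho=\eta/q$ is small enough. Then there are a symmetric matrix $P$ with
\[
c\eta q^{-3}I\le P\le Kq^{-2}I,
\]
a number $\lambda=1+O(\rho)$, and a solution of \eqref{plane} with $u_{n+q}=-\lambda u_n$ and $J_{n+q}=-\lambda J_n$. This solution satisfies \eqref{velocity} and the following properties.
\begin{enumerate}
\item $x_0=\phi-1$, $x_1=\phi$, $y_0=\eta+O(\rho)$, and $cn^*\le x_n\le2n^*$ for $1\le n\le q$.
\item The slope $y_n/x_n$ is strictly decreasing for $1\le n\le q$, and $y_{q/2}+y_{q/2+1}=0$.
\item $\Delta_n=(\cos(\pi n/q),0)+O(\rho)$ for $|n|\le q$. On this range $\var(x)=O(1)$ and $\var(y)=O(\rho)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Note that $1/q=O(\rho)$. Let $c_0=\frac14\min(\phi,1-\phi)$ and $k=\lceil c_1q\rceil$. The constant $c_1<1/8$ will be chosen in Step 4, and $\rho$ is taken small after that. Let $\mathcal K$ be the nonempty compact convex set of all $(\omega,\lambda,x_1,\dots,x_q,\sigma_1,\dots,\sigma_q)$ with
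\begin{gather*}
3\le\omega\le4,\qquad\tfrac12\le\lambda\le2,\qquad c_0n^*\le x_n\le2n^*,\\
\sigma_1\ge\dots\ge\sigma_q,\qquad|\sigma_n|\le\frac{4\eta}{c_0n^*},\qquad\sigma_k\ge\rho,\qquad\sigma_{q+1-k}\le-\rho .
\end{gather*}
For a point of $\mathcal K$ put $y_n=\sigma_nx_n=O(\eta)$ and $u_n=(x_n,y_n)$. Call $(J_1,\dots,J_q)$ \emph{admissible} if $J_n\in\partial f(u_n)$ and $J_n^y/x_n$ is nonincreasing. As $f(1,\cdot)$ is convex, the admissible sequences form a nonempty compact convex set, which depends on the point with closed graph.

Admissible sequences satisfy $\det(J_i,J_j)\le0$ for $i<j$. If $\sigma_i>\sigma_j$, this follows from
\[
\det(u_i,u_j)\det(J_i,J_j)=\|u_i\|^2\|u_j\|^2-\langle J_i,u_j\rangle\langle J_j,u_i\rangle\ge0 .
\]
If $\sigma_i=\sigma_j$, the determinant is a positive multiple of $J_j^y/x_j-J_i^y/x_i$.

From a point of $\mathcal K$ and an admissible sequence we now build a new polygon.

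\smallskip
\emph{Step 1: the transversal coordinate.} Put
\[
\hat J_n=\beta^{-n}J_n,\qquad S=\sum_n\hat J_n^x,\qquad\theta_0=\frac1S\sum_n\hat J_n^y,\qquad D_{ij}=\det(\hat J_j,\hat J_i).
\]
By \eqref{J}, $|\hat J_n|\le Kq$, $S\asymp q^2$ and $\theta_0=O(1)$. Also $D_{ij}\ge0$ for $i<j$. For $0\le n\le q$ let
\[
W_n=\sum_{1\le i\le n}(\hat J_i^y-\theta_0\hat J_i^x)=\frac1S\sum_{i\le n<j}D_{ij}\ge0 .
\]
Then $W_0=W_q=0$. Let $\Sigma=\sum_{i<j}(j-i)D_{ij}=S\sum_nW_n$. We claim that
\begin{equation}\label{Sigma}
c\eta q^4\le\Sigma\le Kq^5,\qquad\sum_{i<j}D_{ij}\le\frac Kq\Sigma,
\end{equation}
where only $c$ depends on $c_1$.

The upper bound for $\Sigma$ is clear. Let $i\le q/2<j$ with $i^*,j^*\in[k/2,k]$. Then \eqref{J} gives $J_i^x,J_j^x\ge cq$, $J_i^y\ge c\eta$ and $J_j^y\le-c\eta$. So $D_{ij}\ge cq\eta$, which gives the lower bound. For the last inequality we use the identity
\[
\hat J_l^xD_{ij}=\hat J_i^xD_{lj}+\hat J_j^xD_{il}.
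\]
There are at least $q/5$ indices $l\in[q/4,3q/4]$ at distance at least $q/16$ from both $i$ and $j$. For them $\hat J_l^x\ge c_0q/5$. Averaging over these $l$ gives
\[
|D_{ij}|\le Kq^{-2}\sum_l\bigl(|l-j||D_{lj}|+|l-i||D_{il}|\bigr),
\]
and summing over $i,j$ proves the claim.

Define
\[
b=\frac{(1+\lambda)\eta}{\sum_n\beta^nW_n},\qquad Y_0=\eta,\qquad Y_{n+1}=Y_n-b\beta^nW_n\quad(0\le n\le q).
\]
The sequence $Y$ is nonincreasing, $Y_0=Y_1=\eta$, $Y_q=Y_{q+1}=-\lambda\eta$, and
\[
\D Y_n=b(J_n^y-\theta_0J_n^x)\qquad(1\le n\le q).
\]
Since $\sum_n|W_n-W_{n-1}|\le2S^{-1}\sum_{i<j}D_{ij}$, we deduce from \eqref{Sigma} that
\begin{equation}\label{b}
c\eta q^{-3}\le b\le Kq^{-2},\qquad\var(Y)\le K_1\rho,
\end{equation}
with $K_1$ independent of $c_1$.

\smallskip
\emph{Step 2: the longitudinal coordinate.} Put
\[
a=\frac{\omega^2}{q^2},\qquad\mu=-\frac{Y_{q/2}+Y_{q/2+1}}{x_{q/2}+x_{q/2+1}},\qquad\theta=\frac{\theta_0-\mu a/b}{1+\mu\theta_0}.
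\]
Then $|\mu|\le4\rho/c_0$, and $\theta=O(1)$ by \eqref{b}. Define $X_0=\phi-1$, $X_1=\phi$ and
\[
\D X_n=aJ_n^x-\theta\,\D Y_n+a(X_n-x_n)\qquad(1\le n\le q).
\]
The sequence $\xi=X+\theta Y$ satisfies $\xi_0=O(\eta)$ and $\xi_1-\xi_0=1$. By \eqref{J}, it also satisfies $\D\xi_n=a\xi_n+O(a\eta)$. So at each step the vector $(\omega\xi_n/q,\ \xi_{n+1}-\xi_n)$ is multiplied by a matrix within $O(q^{-2})$ of a rotation of angle $\omega/q$, and receives an error $O(\rho/q)$. Together with \eqref{b}, this gives, for $0\le n\le q$,
\begin{equation}\label{sine}
X_n=\frac q\omega\sin\frac{\omega n}q+O(\eta),\qquad X_{n+1}-X_n=\cos\frac{\omega n}q+O(\rho).
\end{equation}

\smallskip
\emph{Step 3: a fixed point.} Let $g$ assign to our data the point of $\mathcal K$ nearest to
\[
\bigl(\omega+X_q+\lambda X_0,\ \ X_q-X_{q+1},\ \ (X_n)_{n=1}^q,\ \ (Y_n/x_n+\mu)_{n=1}^q\bigr).
\]
The map $g$ is continuous on the graph of the admissible sequences. Extend it continuously, with values in $\mathcal K$, to $\mathcal K\times B$, where $B$ is a closed ball containing all admissible sequences. Apply Kakutani's theorem to the map that sends $(\mathbf k,J)$ to the set of pairs $(g(\mathbf k,J),J')$ with $J'$ admissible for $\mathbf k$. We obtain a point of $\mathcal K$ and an admissible sequence that $g$ sends back to that point.

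\smallskip
\emph{Step 4: the projection is inactive at the fixed point.} The set $\mathcal K$ is a product of four factors, so we treat them in turn.

By \eqref{sine}, $X_q+\lambda X_0$ is positive if $\omega=3$ and negative if $\omega=4$. Hence it vanishes at the fixed point, and $\omega=\pi+O(\rho)$. Then $X_q-X_{q+1}=1+O(\rho)$ lies in $[\frac12,2]$, so it equals $\lambda$. Thus $X_q=-\lambda X_0$ and $X_{q+1}=-\lambda X_1$.

Now sum the increments in \eqref{sine}, starting from $X_1=\phi$ or from $X_q=\lambda(1-\phi)$. Using $\cos(\pi j/q)\ge1-2j/q$ for $0\le j\le q/2$, we get
\[
c_0+\tfrac14(n^*-1)\le X_n\le2n^* .
\]
Hence $X_n=x_n$ for $1\le n\le q$.

Consequently $U_n=(X_n,Y_n+\mu X_n)$ satisfies $\D U_n=PJ_n$ for $1\le n\le q$, where
\[
P=\begin{pmatrix}a&-b\theta\\a\mu&b(1-\mu\theta)\end{pmatrix}\begin{pmatrix}1&0\\-\theta_0&1\end{pmatrix}.
\]
The definition of $\theta$ says exactly that $P$ is symmetric. Moreover $\det P=ab$, $P_{22}>0$, and all entries are $O(q^{-2})$. So $cbI\le P\le Kq^{-2}I$.

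Since $U_q=-\lambda U_0$ and $U_{q+1}=-\lambda U_1$, we can extend $U$ and $J$ to $\mathbb Z$ as in Lemma \ref{turn}. That lemma shows that the slopes $Y_n/x_n+\mu$ are strictly decreasing. Their absolute values are at most $4\eta/(c_0n^*)$, because $|Y_n|\le2\eta$. If $c_1$ is small in terms of $K_1$ and $c_0$, then $Y_k\ge\eta/2$ by \eqref{b}, and
\[
\frac{Y_k}{x_k}+\mu\ge\frac\eta{4k}-\frac{4\rho}{c_0}\ge\rho .
\]
In the same way, the slope of index $q+1-k$ is at most $-\rho$. So these slopes satisfy all the constraints of $\mathcal K$, and they equal the $\sigma_n$.

We conclude that $U_n=u_n$, so we have a solution of \eqref{plane}. Properties (1) and (2) hold by construction. The bound $\var(x)=O(1)$ follows from $|PJ_n|=O(1/q)$ and $1-\beta\le q^{-2}$. The rest of (3) follows from \eqref{b} and \eqref{sine}.
\end{proof}

It remains to decide whether this orbit grows. Let
\[
\Theta=\sum_{-q/2<n\le q/2}\tau_n .
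\]

\begin{lemma}\label{gain}
There is $K$ such that $\lambda>1$ whenever $\Theta>K(1-\beta)q^3$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{energy} with $\gamma=1$ and $A=P^{1/2}$. By \eqref{velocity}, $\Delta_n=PG$ with $|G|\le Kq^2$ for $|n|\le q$. So $|d_n|^2=\langle PG,G\rangle\le Kq^2$. As $E_{n+q}=\lambda^2E_n$, we get
\[
(\lambda^2-1)E_{1-q/2}\ge\Theta-K(1-\beta)q^3 .
\]
Finally $E_{1-q/2}>0$, since at that index $f(u_n)\asymp q^2$ and $\langle J_n,\Delta_n\rangle=O(q)$.
\end{proof}

\begin{definition}
A norm in the plane is \emph{$s$-resonant} if there are $c,K$ with the following property. For every large even $q$ and every $\beta\in[1-cq^{-s-1},1)$, there are a symmetric $P$ with $cq^{-s-1}I\le P\le Kq^{-2}I$ and an unbounded solution $(u_n)_{n\ge0}$ of \eqref{plane} along which $f$ is differentiable.
\end{definition}

This notion does not depend on the choice of linear coordinates. A \emph{corner} is a point of the unit circle at which the norm is not differentiable. The main result of this section is the following.

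\begin{theorem}\label{resonant}
Every non-Euclidean norm in the plane with finitely many corners is $2$-resonant.
\end{theorem}

\begin{proof}
Let $\psi(\sigma)=f(1,\sigma)-\frac12$, a convex function with $\psi(0)=0$. Let $\chi(t)=\partial_xf(t,1)-t$, where we take the right derivative. By convexity, $\chi$ has locally bounded variation. For $t\ne0$, outside a finite set,
\[
\chi(t)=2t\,\psi(1/t)-\psi'(1/t).
\]
Since $\psi(\sigma)/\sigma$ and $\psi'(\sigma)$ are monotone and bounded near $0$, it follows that $d\chi$ is a finite signed measure on $\mathbb R$. It is not zero, since otherwise $f$ would be a quadratic form. So there is $\eta>0$ with
\[
\int e^{2\pi i\eta t}\,d\chi(t)\ne0 .
\]

Let $\{\cdot\}$ denote the fractional part, and put
\[
\Psi(\phi)=\eta\int\bigl(\tfrac12-\{\eta t-\phi\}\bigr)\,d\chi(t).
\]
By Fubini's theorem, $\Psi$ has mean zero on $(0,1)$ and its first Fourier coefficient is not zero. Hence $\Psi>0$ on a set of positive measure. Choose $\phi$ in this set so that $f$ is differentiable at all the points $(j+\phi,\eta)$, $j\in\mathbb Z$. Integration by parts shows that $\Psi(\phi)$ is the sum of the trapezoidal errors of the segments that join consecutive points of this sequence.

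Apply Proposition \ref{orbit} with these $\phi$ and $\eta=\eta_0$. We claim that $\Theta\to\Psi(\phi)$ as $q\to\infty$, uniformly in $\beta$. Fix a large integer $R$. For $|n|\le R+1$ we have $u_n\to(n-1+\phi,\eta)$, so $\sum_{|n|\le R}\tau_n$ converges to the corresponding partial sum of $\Psi(\phi)$. Since $\tau_{n+q}=\lambda^2\tau_n$, it is enough to bound $\sum_{R<n<q-R}|\tau_n|$.

On these segments $x>0$, and the slope $\sigma=y/x$ is decreasing with $|\sigma|\le K/R$. Write $\psi(\sigma)=\psi_1(\sigma)+b_1\sigma+b_2|\sigma|$, where $\psi_1$ is convex, $C^1$ near $0$, and $\psi_1(0)=\psi_1'(0)=0$. Then
\[
f=\tfrac12x^2+b_1xy+b_2x|y|+x^2\psi_1(y/x).
\]
The first two terms give no error. The third gives an error only for $n=q/2$. That segment crosses the axis at its midpoint, so the error has size $\frac12|b_2\Delta_n^x\Delta_n^y|=O(\rho)$. The derivative of the last term along the $n$-th segment is
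\[
2\Delta_n^x\,y\,\frac{\psi_1(\sigma)}\sigma+\det(u_n,\Delta_n)\,\psi_1'(\sigma),
\]
and the error is at most the oscillation of this expression on the segment. By Proposition \ref{orbit}, the quantities $\Delta_n^x$, $y$, $\det(u_n,\Delta_n)$ and $\sum_n|\Delta_n^y|$ are bounded. The functions $\psi_1(\sigma)/\sigma$ and $\psi_1'(\sigma)$ are monotone along the whole polygon. Therefore
\[
\sum_{R<n<q-R}|\tau_n|\le O(\rho)+K\sup_{|\sigma|\le K/R}|\psi_1'(\sigma)| .
\]
Letting $q\to\infty$ and then $R\to\infty$ proves the claim.

By Lemma \ref{gain}, $\lambda>1$ if $q$ is large and $1-\beta\le cq^{-3}$. The orbit also avoids the directions of the corners. Indeed, the points with $|n|\le R+1$ are close to points of differentiability, and the other points of a period have small nonzero slope by Proposition \ref{orbit}(2).
\end{proof}

For less regular norms, wider orbits produce more energy.

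\begin{example}\label{lpres}
For $1\le p<2$, the $\ell^p$ norm in the plane is $p$-resonant.
\end{example}

\begin{proof}
We apply Proposition \ref{orbit} with $\eta_0=1$ and $\eta=\rho q$, where $\rho$ is small and fixed and $q\to\infty$. Then $P\ge cq^{-2}I$, and no $u_n$ lies on an axis. By Lemma \ref{gain}, it suffices to obtain $\Theta\ge c\eta^{2-p}$.

For $p=1$ we have $f=\frac12|u|^2+|xy|$, and only the segments $n=0$ and $n=q/2$ contribute. A direct computation gives $\tau_0=(2\phi-1)\eta+O(\rho)$. As in the previous proof, $\tau_{q/2}=O(\rho)$. So $\phi=3/4$ works.

Let $1<p<2$, and put
\[
\Psi_p(\phi)=(p-1)\int_{\mathbb R}\bigl(\tfrac12-\{x-\phi\}\bigr)|x|^{p-2}\,dx .
\]
By Dirichlet's test, this improper integral converges uniformly in $\phi$. The function $\Psi_p$ has mean zero. Its first Fourier coefficient is a nonzero multiple of
\[
\int_0^\infty x^{p-2}\cos(2\pi x)\,dx=(2\pi)^{1-p}\,\Gamma(p-1)\cos\frac{\pi(p-1)}2\ne0 .
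\]
So we can fix $\phi\in(0,1)$ with $\Psi_p(\phi)>0$.

Split $\tau_n=\tau_n^0+\tau_n^x+\tau_n^y$ as in Proposition \ref{orders}, with $a=O(1)$. No segment meets the origin. All sums below are restricted to $-q/2<n\le q/2$. By \eqref{lp2} and $\var(y)=O(\rho)$,
\[
\sum_n\bigl(|\tau_n^0|+|\tau_n^y|\bigr)\le K+Kq^{2-p}\rho=K+K\rho^{p-1}\eta^{2-p}.
\]
By \eqref{lp1}, for large $R$,
\[
\sum_{|n|>R}|\tau_n^x|\le K\sum_{R<n\le q}(\eta+n)^{2-p}n^{p-3}\le KR^{p-2}\eta^{2-p}+K\log q .
\]
Finally, let $\rho\to0$ and $\eta\to\infty$ with $R$ fixed. On the segments with $|n|\le R$ we have $\|u\|/\eta\to1$ and $x_n\to n-1+\phi$. Hence
\[
\eta^{p-2}\sum_{|n|\le R}\tau_n^x\longrightarrow(p-1)\int_{\phi-1-R}^{\phi+R}\bigl(\tfrac12-\{x-\phi\}\bigr)|x|^{p-2}\,dx .
\]
Choosing first $R$ large, then $\rho$ small, and then $q$ large, we get $\Theta\ge\frac12\Psi_p(\phi)\eta^{2-p}$.
\end{proof}

\section{Optimal Rates}

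We return to a norm on $\mathbb R^N$ and turn the growing orbits into lower bounds.

\begin{proposition}\label{lower}
We always have $T(\kappa)\ge c\kappa^{1/2}$. If the restriction of the norm to some plane is $s$-resonant, with $1\le s\le2$, then $T(\kappa)\ge c\kappa^{(s+1)/(2s)}$.
\end{proposition}

\begin{proof}
Assume that a choice of parameters has rate $L$ on all of $\mathcal F_\kappa$. This family contains the functions $tw^2/2$ of one variable, for $t=1$ and $t=1/\kappa$. By Lemma \ref{transfer}(2), the roots $\xi_1,\xi_2$ of $\xi^2-(1+\beta-\gamma t)\xi+\beta$ have modulus at most $L$. They satisfy
\[
\xi_1\xi_2=\beta,\qquad(1-\xi_1)(1-\xi_2)=\gamma t,\qquad1-\beta\le|1-\xi_1|+|1-\xi_2| .
\]
Therefore
\begin{equation}\label{scalar}
\gamma\le4,\qquad1-L\le1-\beta,\qquad(1-L)(1-\beta)\le2\gamma/\kappa .
\end{equation}
This proves the first assertion.

If some plane is $s$-resonant, we claim that for a suitable $K$
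\begin{equation}\label{alternative}
\gamma\le K(1-\beta)^{2/(s+1)}\qquad\text{or}\qquad1-\beta\le K/\kappa .
\end{equation}
Since $\gamma\le4$, we may assume that $1-\beta$ is small. Let $q$ be the largest even integer with $1-\beta\le cq^{-s-1}$, and take the corresponding matrix $P$. Let $A$ be $(P/\gamma)^{1/2}$ followed by the inclusion of the plane in $\mathbb R^N$. Then
\[
c\,\frac{1-\beta}\gamma|w|^2\le\|Aw\|^2\le K\frac{(1-\beta)^{2/(s+1)}}\gamma|w|^2 .
\]
If both inequalities in \eqref{alternative} fail for a large enough constant, then $f\circ A\in\mathcal F_\kappa$. The unbounded solution then contradicts Lemma \ref{transfer}(2). This proves the claim.

In the second case of \eqref{alternative}, we have $1-L\le K/\kappa$, which is enough. In the first case, \eqref{scalar} gives
\[
1-L\le\frac K\kappa(1-\beta)^{-\frac{s-1}{s+1}}\le\frac K\kappa(1-L)^{-\frac{s-1}{s+1}},
\]
that is, $1-L\le K\kappa^{-(s+1)/(2s)}$.
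\end{proof}

Together with the results of Sections 2 and 3, this answers our question.

\begin{theorem}\label{main}
Let $\|\cdot\|$ be a norm on $\mathbb R^N$, $N\ge2$.
\begin{enumerate}
\item We always have $c\kappa^{1/2}\le T(\kappa)\le K\kappa$. If the norm is Euclidean, then $T(\kappa)\asymp\kappa^{1/2}$.
\item If the restriction of the norm to some plane is not Euclidean and has finitely many corners, then
\[
T(\kappa)\ge c\kappa^{3/4}.
\]
This applies to every polyhedral norm, and to every non-Euclidean norm that is differentiable away from the origin.
\item If the norm is not Euclidean and is of class $C^3$ away from the origin, then $T(\kappa)\asymp\kappa^{3/4}$.
\item For the $\ell^p$ norm, $1\le p\le\infty$, we have $T(\kappa)\asymp\kappa^{e(p)}$, with $e(p)$ given by \eqref{exponent}.
\end{enumerate}
\end{theorem}

\begin{proof}
The bounds in (1) follow from Propositions \ref{orders} and \ref{lower} and Theorem \ref{upper}. In the Euclidean case, $\mathcal F_\kappa$ consists of quadratic functions whose Hessian has spectrum in $[1/\kappa,1]$. For them, a suitable choice of $\beta,\gamma$ makes \eqref{HB} a linear iteration with spectral radius at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, see \cite{P}. Lemma \ref{transfer}(1) then applies. This case is known, see \cite{DJR}.

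Part (2) follows from Theorem \ref{resonant} and Proposition \ref{lower}. For its last sentence, recall that a norm is Euclidean if and only if it satisfies the parallelogram law \cite{JN}. So every non-Euclidean norm has a non-Euclidean plane.

Part (3), and part (4) for $2<p<\infty$, follow from (2), Proposition \ref{orders} and Theorem \ref{upper}. For $1\le p<2$ the upper bound is obtained in the same way, and the lower bound follows from Example \ref{lpres} and Proposition \ref{lower}. Finally, the $\ell^\infty$ plane is linearly isometric to the $\ell^1$ plane, so it is $1$-resonant.
\end{proof}

\begin{remark}
For Euclidean norms, the condition of \cite{BW} allows any $\alpha/\sqrt\varepsilon<2(1+\beta_1)/(1-\beta_1)$. For the norms in (2), the alternative \eqref{alternative} shows that much less is possible. If $1-\beta_1>K/\kappa$, then exponential convergence on $\mathcal F_\kappa$ requires
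\[
\alpha/\sqrt\varepsilon\le K(1-\beta_1)^{-1/3}.
\]
For the maximum norm it requires $\alpha/\sqrt\varepsilon\le K$. In particular, for large $\kappa$, the tuning that is optimal for least squares has no rate $L<1$ on $\mathcal F_\kappa$.
\end{remark}

\begin{remark}
The lower bounds are worst-case statements over $A$ and over small initial states, including those with nonzero momentum. Two cases remain undecided. For a general polyhedral norm, we only know that $T(\kappa)$ lies between the orders $\kappa^{3/4}$ and $\kappa$. Also, part (2) does not cover norms all of whose non-Euclidean planes have infinitely many corners. Proposition \ref{orbit} holds for such norms, but we cannot keep its orbits away from the corners.
\end{remark}

\end{document}
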